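# The Price of Fairness for Traffic Flows under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** When travel times are uncertain, a flow chosen in advance gives unequal costs to drivers with the same origin and destination. We ask by what factor the expected total travel cost must grow if the expected unfairness is to be at most $1+\varepsilon$. The travel times have nonnegative coefficients and are either affine ($p=1$) or of BPR type with integer degree $p$. Each coefficient varies by a factor of at most $1+\delta$, and the congestion coefficients span a space of dimension at most $N$, as they do with $N$ scenarios. For fixed $N,p,\delta$, we show that a factor $O(\varepsilon^{-Np})$ suffices in every network. For $N\ge2$ this order is attained by asymmetric affine travel times on parallel links, and by BPR travel times with $p\ge 2$ on networks with prescribed routes. In these two classes, with one origin-destination pair and bounded $\delta$, the worst factor is $\Theta((1+\delta/\varepsilon)^{Np})$. For separable affine travel times the exponent lies between $N-1$ and $N$, and an upper bound with exponent below $N$ would give regular induced subgraphs of polynomial size in all graphs.

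**Keywords** Traffic equilibrium under uncertainty · Expected unfairness · Price of fairness · Regular induced subgraph

## 1 Introduction

Consider a transportation network with a set $\mathcal I$ of origin-destination (OD) pairs. Pair $i$ has a set $\mathcal R_i$ of available routes, consisting of some or all of the simple paths that join it. Let $\Delta$ and $\Gamma$ be the link-route and OD pair-route incidence matrices. A *flow* is a vector $h\ge0$ with $\Gamma h>0$, and route $r$ is *used* if $h_r>0$. The link travel times $t(v,\omega)$ depend on the link flows $v=\Delta h$ and on a random element $\omega\in\Omega$. The route costs are $C(h,\omega)=\Delta^Tt(\Delta h,\omega)$. This paper concerns the *expected unfairness* and the *expected total travel cost*

$$
\mathrm{unf}(h)=E\Big[\frac1{|\mathcal I|}\sum_{i\in\mathcal I}U_i(h,\omega)\Big],\qquad \mathrm{tc}(h)=E[h^TC(h,\omega)],
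$$

where $U_i(h,\omega)$ is the ratio of the largest to the smallest cost of a used route in $\mathcal R_i$.

Zhang and Chen [1] introduced $\mathrm{unf}$ as a stochastic version of a measure of Jahn et al. [2]. They used it to compare the flows given by the expected value (EV) formulation [3] and by expected residual minimization (ERM) [4]. Neither flow is fair in their experiments: the unfairness ranges from 1.25 to 1.73. This suggests a question. *Can the unfairness be brought close to one without delivering less, and at what cost?* Putting each OD pair on a single route gives $\mathrm{unf}(h)=1$, but can raise the cost by a factor that grows with the network.

Without uncertainty the answer is classical. A Wardrop equilibrium has unfairness one, and for separable polynomial travel times it is within a network-independent factor of the optimum [5]. Work on fair routing has therefore studied the range between the equilibrium and the optimum [2, 6–10]. The closest results are those of Basu et al. [8] and Jalota et al. [9], who bound the cost of deterministic flows with prescribed unfairness. Under uncertainty, the equilibrium is no longer available as a fair benchmark. Risk-averse equilibria and their inefficiency are studied in [11–13], but they equalize a risk-adjusted cost and not the realized costs. We know of no earlier network-independent bound on the cost of making the realized costs nearly equal.

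We treat the two families of travel times that appear in [1]:

**(A)** The affine functions $t(v,\omega)=k(\omega)+K(\omega)v$ of Dafermos [14], where $k\ge0$ and $K$ has nonnegative entries and a positive diagonal. Here we set $p=1$.

**(B)** The Bureau of Public Roads (BPR) functions $t_a(v,\omega)=k_a(\omega)+\alpha_a(\omega)v_a^p$, where $k_a\ge0$, $\alpha_a>0$ and $p\geq 1$ is an integer.

Fix one class, and fix $N$ and $p$. The *price of fairness* is

$$
\Pi(\varepsilon,\delta)=\sup\ \frac{\inf\{\mathrm{tc}(h):\ \Gamma h=\Gamma h^*,\ \mathrm{unf}(h)\le1+\varepsilon\}}{\mathrm{tc}(h^*)}.
$$

The supremum is over all flows $h^*$ in all networks of the class that satisfy Assumptions A1 and A2 below. We write $\Pi_1$ for the supremum over networks with one OD pair. For $N\ge2$, in class (A) and in class (B) with $p\ge2$, we prove that

$$
\Pi(\varepsilon,\delta)=\Theta(\varepsilon^{-Np})\ \text{ for fixed }\delta,\qquad 
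\Pi_1(\varepsilon,\delta)=\Theta\big((1+\delta/\varepsilon)^{Np}\big)\ \text{ for bounded }\delta .
$$

The upper bounds hold throughout both classes. Their proof uses randomized rounding [15] followed by the deletion method [16]. In class (B) with $p=1$ we determine the exponent only up to one unit, and we relate the gap to a problem of Erdős, Fajtlowicz and Staton [17, 18].

Section 2 proves the upper bounds and Sect. 3 the lower bounds. Section 4 treats separable affine travel times.

A bar denotes expectation over $\omega$, $e_r$ is the $r$th unit vector, and $M=1+\delta$. We take $0<\varepsilon\le1$ and $0<\delta\le\delta_0$, with $\delta_0$ arbitrary. The letters $c,c'$ denote positive constants that depend only on $N,p,\delta_0$ and may change from line to line. The entries of $k$, $K$ and $\alpha$ are called *coefficients*, and those of $K$ and $\alpha$ *congestion coefficients*.

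**Assumption A1** Every coefficient $\gamma$ satisfies $\gamma(\omega)\le(1+\delta)\gamma(\omega')$ for all $\omega,\omega'\in\Omega$.

**Assumption A2** The congestion coefficients, as functions on $\Omega$, span a linear space of dimension at most $N$.

*Remark 1.1* Assumption A2 holds if there are $N$ scenarios, and also for continuous distributions with $N$ linear factors. By A1, every nonnegative combination $\xi$ of coefficients satisfies

$$
\bar\xi/M\le\xi(\omega)\le M\bar\xi,\qquad |\xi(\omega)-\bar\xi|\le\delta\bar\xi. \tag{1}
$$

Let $\kappa_r(\omega)>0$ be the coefficient of $h_r^p$ in the polynomial $C_r(h,\omega)$. Then

$$
C_r(xe_r+h',\omega)-\kappa_r(\omega)x^p \tag{2}
$$

is a polynomial in $(x,h')$ whose coefficients are such nonnegative combinations. In particular, it is nonnegative and nondecreasing for $(x,h')\ge0$.

## 2 Fair Flows in Arbitrary Networks

This section turns any flow into a nearly fair one. We keep only routes that respond to $\omega$ in nearly the same way. We then thin them out until the cost of each route comes mostly from its own traffic. The following example shows that both assumptions are needed, and that $\varepsilon$ must be positive.

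*Example 2.1* Send one unit of flow over $n$ parallel links with $t_a=\alpha_a(\omega)v_a^p$ and equal means $\bar\alpha_a$. Using a single link costs $n^p$ times as much as splitting evenly.

Suppose the $\alpha_a$ are independent and uniform on $\{1,1+\delta\}$. Of two used links, the one with at least as much flow is slower by a factor of at least $1+\delta$ with probability at least $1/4$. Hence $\mathrm{unf}(h)<1+\delta/4$ forces a single link, and A2 cannot be dropped.

Now take two equally likely scenarios with $\alpha_a(\omega^2)/\alpha_a(\omega^1)=b^a$, where $b>1$. If two links are used, then $U(h,\omega^1)U(h,\omega^2)\ge b$, so $\mathrm{unf}(h)\ge\sqrt b$. Large $b$ shows that A1 cannot be dropped. The choice $b=(1+\delta)^{1/n}$ shows that exact fairness has an unbounded price even under A1 and A2.

### 2.1 Profiles and Packets

Fix a flow $h^*$ and put $d=\Gamma h^*$.

**Definition 2.1** The *profile* of route $r$ is the function $\pi_r=\kappa_r/\bar\kappa_r$ on $\Omega$.

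**Proposition 2.1** *Let $\eta>0$ and $G=(1+8\delta/\eta)^{N-1}$. There is a flow $m$, using only routes used by $h^*$, such that*

$$
\Gamma m=8d,\qquad \mathrm{tc}(m)\le16(16G)^p\,\mathrm{tc}(h^*),
$$

*and $\sup_\omega|\pi_r(\omega)-\pi_s(\omega)|\le\eta$ whenever $m$ uses both $r$ and $s$ for the same OD pair.*

*Proof* The profiles have mean one, so by A2 they lie in an affine space of dimension at most $N-1$. By (1), their mutual distances in the supremum norm are at most $2\delta$. Take a maximal set of profiles with mutual distances greater than $\eta/2$. Comparing the volumes of balls of radii $\eta/4$ and $2\delta+\eta/4$ shows that it has at most $G$ elements. Thus the profiles split into at most $G$ classes of diameter at most $\eta$.

Let $L_i=d_i^{-1}\sum_{r\in\mathcal R_i}h_r^*\bar C_r(h^*)$. The routes in $\mathcal R_i$ with $\bar C_r(h^*)\le2L_i$ carry at least $d_i/2$. Among these, the routes of some class carry at least $d_i/(2G)$. Keep only those routes, and scale their flows to the total $8d_i$. The resulting flow satisfies $m\le16Gh^*$. Hence $\bar C_r(m)\le2(16G)^pL_i$ on its used routes in $\mathcal R_i$, and summation gives the cost bound. □

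We next round $m$ at random. Given *levels* $\ell_i>0$, define

$$
w_r=\min\{d_i,\ (\ell_i/\bar\kappa_r)^{1/p}\},\qquad r\in\mathcal R_i.
$$

Place $Z_r$ *packets* of size $w_r$ on route $r$, where the $Z_r$ are independent Poisson variables with means $m_r/w_r$. Write $\mathsf E$ for expectation over $Z$. The vector $\hat h$ with $\hat h_r=w_rZ_r$ has $\mathsf E\hat h=m$.

The *interference* of a packet on route $r$ is $\bar C_r(\hat h)-\bar\kappa_rw_r^p\geq 0$. It includes the effect of other packets on the same route. The total interference of pair $i$, weighted by size, is

$$
W_i=\sum_{r\in\mathcal R_i}w_rZ_r\big(\bar C_r(\hat h)-\bar\kappa_rw_r^p\big).
$$

**Proposition 2.2** *For every $T\ge1$, the levels can be chosen so that*

$$
\mathsf EW_i=d_i\ell_i/T\quad(i\in\mathcal I),\qquad \sum_i d_i\ell_i\le cT^p\,\mathrm{tc}(m).
$$

*Proof* The Poisson identity $\mathsf E[Z_rf(Z)]=(m_r/w_r)\mathsf Ef(Z+e_r)$ gives

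$$
\mathsf EW_i=\sum_{r\in\mathcal R_i}m_r\,\mathsf E\big[\bar C_r(\hat h+w_re_r)-\bar\kappa_rw_r^p\big]. \tag{3}
$$

In class (A), this equals $\sum_{r\in\mathcal R_i}m_r\bar C_r(m)>0$. In class (B), it is at least this number, by $(x+w)^p\ge x^p+w^p$ and Jensen's inequality. Moreover, (3) is a polynomial in the packet sizes, which lie in $(0,\max_i d_i]$. Thus $\ell\mapsto(T\,\mathsf EW_i/d_i)_i$ maps the positive orthant continuously into a compact box inside it. Brouwer's theorem gives a fixed point.

Put $S=\sum_id_i\ell_i$. We claim that

$$
\sum_i\mathsf EW_i\le c\big(\mathrm{tc}(m)+\mathrm{tc}(m)^{1/p}S^{1-1/p}\big). \tag{4}
$$

In class (A), the left side equals $\mathrm{tc}(m)$. In class (B), the link flow $X_a=(\Delta\hat h)_a$ has $j$th cumulant $\mu_{a,j}=\sum_{r\ni a}m_rw_r^{j-1}$, and

$$
\sum_i\mathsf EW_i=\sum_a\bar k_a\mu_{a,1}+\sum_a\bar\alpha_a\big(\mathsf EX_a^{p+1}-\mu_{a,p+1}\big).
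$$

The first sum is at most $\mathrm{tc}(m)$. The last bracket is a sum, over the partitions of a $(p+1)$-element set into $b\ge2$ parts, of products $\mu_{a,j_1}\cdots\mu_{a,j_b}$ with $j_1+\dots+j_b=p+1$. Hölder's inequality gives

$$
\mu_{a,j}\le\mu_{a,1}^{1-(j-1)/p}\mu_{a,p+1}^{(j-1)/p}.
$$

Each product is therefore at most $(\mu_{a,1}^{p+1})^\lambda\mu_{a,p+1}^{1-\lambda}$, where $\lambda=(b-1)/p\in[1/p,1]$. We also have

$$
\sum_a\bar\alpha_a\mu_{a,1}^{p+1}\le\mathrm{tc}(m),\qquad
\sum_a\bar\alpha_a\mu_{a,p+1}=\sum_rm_r\bar\kappa_rw_r^p\le8S.
$$

By Hölder's inequality over the links, each partition contributes at most $\mathrm{tc}(m)^\lambda(8S)^{1-\lambda}$. This proves (4), since $x^\lambda y^{1-\lambda}\le x+x^{1/p}y^{1-1/p}$ for $x,y>0$.

At the fixed point, the left side of (4) is $S/T$. One of the two terms on the right is at least $S/(2T)$, and in either case $S\le c'T^p\mathrm{tc}(m)$. □

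**Proposition 2.3** *For the levels of Proposition 2.2, there are an outcome $Z$, numbers $J_i\ge0$, and a set $P_i$ of packets of each pair $i$ with the following properties.*

(i) *The total size of $P_i$ lies in $[2d_i,3d_i)$.*

(ii) *Every packet in $P_i$ has interference at most $J_i$.*

(iii) $\displaystyle\frac1{|\mathcal I|}\sum_i\frac{J_i}{\ell_i}\le\frac{2^{p+1}}T$ *and* $\displaystyle\sum_id_i(\ell_i+J_i)\le cT^p\,\mathrm{tc}(m)$.

*Proof* The total $(\Gamma\hat h)_i$ has mean $8d_i$ and variance $\sum_{r\in\mathcal R_i}m_rw_r\le8d_i^2$. By Chebyshev's inequality, it is at least $4d_i$ with probability at least $1/2$. These events are independent for different $i$. Condition on all of them, and write $\mathsf E'$ for the conditional expectation.

Expand $W_i$ as a polynomial in $Z$, keeping each term $\bar\kappa_rw_r^{p+1}Z_r(Z_r^p-1)$ together. Then $W_i$ is a sum of nonnegative terms, each involving the variables of at most $p+1$ OD pairs. Consequently,

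$$
\mathsf E'W_i\le2^{p+1}\mathsf EW_i=2^{p+1}d_i\ell_i/T.
$$

List the packets of pair $i$ in order of increasing interference. Let $P_i$ be the shortest initial segment of total size at least $2d_i$, and let $J_i$ be the interference of its last packet. Since packets have size at most $d_i$, (i) and (ii) hold. The packets from this last one onward have total size at least $2d_i$. Thus $2d_iJ_i\le W_i$, and $\mathsf E'J_i\le2^p\ell_i/T$.

It follows that the sum

$$
\frac1{|\mathcal I|}\sum_i\frac{J_i}{\ell_i}+\frac{\sum_id_iJ_i}{\sum_id_i\ell_i}
$$

has conditional expectation at most $2^{p+1}/T$. An outcome where it does not exceed this value satisfies (iii). □

### 2.2 The Upper Bound

**Theorem 2.1** *Suppose that the travel times belong to class (A) or (B), and that A1 and A2 hold. For every flow $h^*$ there is a flow $h$, using only routes used by $h^*$, such that $\Gamma h=\Gamma h^*$,*

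$$
\frac1{|\mathcal I|}\sum_{i}\sup_{\omega}U_i(h,\omega)\le1+\varepsilon,
$$

*and*

$$
\mathrm{tc}(h)\le c\,(1+\delta/\varepsilon)^{(N-1)p}\,\varepsilon^{-p}\,\mathrm{tc}(h^*).
$$

*If there is one OD pair, the last bound can be replaced by $c\,(1+\delta/\varepsilon)^{Np}\,\mathrm{tc}(h^*)$.*

*Proof* Apply Propositions 2.1–2.3 with $\eta=\varepsilon/(2M)$ and a value of $T$ to be chosen below. If $P_i$ contains a packet of size $d_i$, discard its other packets and call pair $i$ *single*. For every other pair, all packets in $P_i$ satisfy $\bar\kappa_rw_r^p=\ell_i$.

Write $r(j)$ for the route of packet $j$, and $w_j$ for its size. Let

$$
X=\Big\{x:\ 0\le x_j\le w_j\ \text{for all } j,\quad \sum_{j\in P_i}x_j=d_i\ \text{for all }i\Big\},
$$

and let $h(x)=\sum_jx_je_{r(j)}$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [19, Corollary 2.2.5]. Hence there is $x\in X$ that, with $h=h(x)$, minimizes $\sum_j\bar C_{r(j)}(h)x'_j$ over $x'\in X$. Clearly $\Gamma h=d$.

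For $j\in P_i$, put

$$
\xi_j(\omega)=C_{r(j)}(h,\omega)-\kappa_{r(j)}(\omega)x_j^p.
$$

The flow $h$ is obtained from $\hat h$ by shrinking or deleting packets. The monotonicity of (2) therefore gives $0\le\bar\xi_j\le J_i$. Thus $\bar C_{r(j)}(h)\le\ell_i+J_i$, and

$$
\mathrm{tc}(h)\le\sum_id_i(\ell_i+J_i)\le cT^p(1+\delta/\varepsilon)^{(N-1)p}\,\mathrm{tc}(h^*). \tag{5}
$$

A single pair has $U_i=1$. Consider any other pair $i$, and set $z_j=x_j/w_j$ and $\rho_i=J_i/\ell_i$. The mean cost of packet $j$ is $\bar C_{r(j)}(h)=\ell_iz_j^p+\bar\xi_j$. By the optimality of $x$, there is a number $u_i$ such that this cost is at least $u_i$ when $z_j<1$, and at most $u_i$ when $z_j>0$.

By Proposition 2.3(i), the size-weighted mean of the $z_j$ lies in $(1/3,1/2]$. So some $z_j>1/3$ and some $z_j\le1/2$, which gives

$$
3^{-p}\ell_i\le u_i\le\ell_i/2+J_i. \tag{6}
$$

Put $c_1=4\cdot3^pM^2$. There are two cases.

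*Case 1: $\rho_i<1/2$.* Then $u_i<\ell_i$, so no $z_j$ equals one. Every packet with $x_j>0$ therefore has mean cost exactly $u_i$. For $r=r(j)$, we obtain

$$
C_r(h,\omega)=u_i\pi_r(\omega)+\big(\xi_j(\omega)-\pi_r(\omega)\bar\xi_j\big).
$$

By (1), the bracket has absolute value at most $2\delta J_i$. The costs of two used routes thus differ by at most $u_i\eta+4\delta J_i$, and each is at least $u_i/M$. Using (6),

$$
U_i(h,\omega)\le1+M\eta+4\cdot3^pM\delta\rho_i=1+\frac\varepsilon2+\frac{c_1\delta}{M}\rho_i. \tag{7}
$$

*Case 2: $\rho_i\ge1/2$.* Each packet has mean cost at least $\min\{u_i,\ell_i\}\ge3^{-p}\ell_i$. By (1),

$$
U_i(h,\omega)\le3^pM^2(1+\rho_i)\le c_1\rho_i.
$$

In both cases, $U_i(h,\omega)\le1+\varepsilon/2+c_1\rho_i$ for all $\omega$. Choose $T=2^{p+2}c_1/\varepsilon$. Proposition 2.3(iii) and (5) then give the first assertion.

With one OD pair, choose instead $T=2^{p+2}c_1(1+\delta/\varepsilon)$. Then $\rho_i<1/2$ and $c_1\delta\rho_i\le\varepsilon/2$. Now (7) and (5) give the second assertion. □

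The reliability and the delivered rate defined in [1] depend on $h$ only through $\Gamma h$. This yields the following consequence, for any distribution of the demand.

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, an EV or ERM flow with positive OD totals can be replaced by a flow with the same reliability and delivered rate, no additional routes, and expected unfairness at most $1+\varepsilon$. The expected cost grows by a factor of at most $c\,\varepsilon^{-Np}$.*

## 3 Networks in Which Fairness Is Expensive

The preceding proof loses $N-1$ powers of $\varepsilon^{p}$ in choosing a profile, and one more in thinning. We now show that the two losses can be forced simultaneously. Until Theorem 3.1 we assume $N\ge2$ and $\delta\le1$, and we put

$$
\beta=17N\varepsilon/\delta .
$$

**Definition 3.1** A *block* is a finite system of routes and links, with deterministic travel times of class (A) or (B) with $k=0$, together with *nominal flows* $\sigma_r>0$ that sum to one. With $z_r=h_r/\sigma_r$, we require that route $r$ has cost $z_r^p+Q_r(h)$, where $Q_r\ge0$, and where $Q_r\le1$ whenever all $z_s\le1$.

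A flow in a block is *balanced* if, over its used routes, $1-\beta\le2z_r^p+Q_r\le1$ and each of $z_r^p$ and $Q_r$ varies by at most $\beta$.

**Proposition 3.1** *Let $\beta<1$ and $\rho\ge\beta$. Suppose that every balanced flow in some block has total at most $y$, and has $Q_r\le\rho$ on its used routes. Then, in the class of that block,*

$$
\Pi_1(\varepsilon,\delta)\ge\tfrac1{12}\big(y\,(22\rho)^{N-1}\big)^{-p}.
$$

*Proof* Consider the vectors $g=(g_2,\dots,g_N)\in[0,1/2]^{N-1}$ whose coordinates are multiples of $11\rho$. Their number $G$ is at least $(22\rho)^{-(N-1)}$. Take one copy of the block for each $g$, with all routes serving the same OD pair.

There are $N$ equally likely scenarios. The travel times of the blocks are multiplied by $1+\delta$ in scenario 2 and are unchanged in the others. Each route in copy $g$ also receives a private travel time, equal to $z_r^p$ in scenario 1 and to $(1+\delta g_j)z_r^p$ in scenario $j\ge2$. Assumptions A1 and A2 hold.

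To realize this system as a network, represent the links of the blocks by disjoint arcs in a fixed order. Each route passes from the origin through its links, in that order, to the destination, along connecting arcs of its own. Its private travel time is divided equally among these connecting arcs. If each route of the block consists of one link that no other route uses, we simply add the private time to that link and obtain a network of parallel links.

Let $C_r^j$ be the cost in scenario $j$, and let $D_r^j=(C_r^j-C_r^1)/\delta$. Then

$$
C_r^1=2z_r^p+Q_r,\qquad D_r^2=(1+g_2)z_r^p+Q_r,\qquad D_r^j=g_jz_r^p\quad(j\ge3), \tag{8}
$$

and $C_r^1\le C_r^j\le2C_r^1$. The flow $h^*$ with all $z_r=1$ has total $G$, and $\mathrm{tc}(h^*)\le6G$.

Suppose that $\mathrm{unf}(h)\le1+\varepsilon$. Then $U(h,\omega)\le1+N\varepsilon$ in every scenario. The costs are homogeneous of degree $p$, so we may first scale $h$ until the largest $C_r^1$ on a used route is one. Over all used routes, $C_r^1$ then varies by at most $N\varepsilon$, $C_r^j$ by at most $2N\varepsilon$, and $D_r^j$ by at most $3N\varepsilon/\delta$.

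Within one copy, $C_r^1-D_r^2=(1-g_2)z_r^p$. Hence $z_r^p$ varies by at most $8N\varepsilon/\delta$, and $Q_r=C_r^1-2z_r^p$ varies by at most $\beta$. The flow in every used copy is therefore balanced.

It follows that $Q_r\le\rho$ and $1/2-\rho\le z_r^p\le1/2$ on used routes. By (8), $D_r^2$ is within $2\rho$ of $(1+g_2)/2$, and $D_r^j$ is within $2\rho$ of $g_j/2$ for $j\ge3$. Two used copies $g,g'$ thus satisfy

$$
|g_j-g_j'|\le2(4\rho+\beta)\le10\rho\quad\text{for all }j.
$$

So only one copy is used, and the scaled flow has total at most $y$.

If $h$ has total $G$, its largest used cost in scenario 1 is consequently at least $(G/y)^p$. Since $N\varepsilon\le1$, every used route costs at least half as much in every scenario. Thus $\mathrm{tc}(h)\ge G(G/y)^p/2$, which proves the claim. □

We need blocks in which balance forces the total flow to be $O(\beta)$. With asymmetric costs it suffices to let each route be delayed by all later ones.

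**Proposition 3.2** *If $\beta<1$, class (A) contains a block satisfying the hypothesis of Proposition 3.1 with $y=\rho=2\beta$.*

*Proof* Take $n\ge1/\beta$ parallel links with $\sigma_r=1/n$ and travel times $nh_r+\sum_{s>r}h_s$. Then $Q_r=\sum_{s>r}h_s$. Let a balanced flow have total $Y$. On its first used route, $Q_r\ge Y-1/n$, and on its last, $Q_r=0$. Hence $Y\le\beta+1/n\le2\beta$, and $Q_r\le Y$ for all $r$. □

Separable travel times have a symmetric Jacobian, so this construction does not apply to them. For $p\ge2$, however, an asymmetry appears between routes of very different sizes. Let one large route with flow $1$ share a link of travel time $v^p$ with small routes of total flow $x\ll1$. The small routes add about $px$ to the total cost borne by the large one. The large route adds only about $x$ to the total cost borne by the small ones. The next block uses this difference.

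**Proposition 3.3** *If $p\ge2$ and $\beta\le1/36$, class (B) contains a block satisfying the hypothesis of Proposition 3.1 with $y=\rho=2^{p+8}\beta$.*

*Proof* Put $\theta=2^{-p-4}$, and take an integer $n\ge2^{p+2}p/\beta$. The routes form $n$ layers. Layer $i$ has $n^{i-1}$ routes of nominal flow $n^{-i}$, so each layer has nominal total $1/n$. Write $r\prec s$ if $r$ lies in an earlier layer than $s$.

For each route $r$, let $B_r$ be a random set containing each $s\succ r$ independently with probability $\theta\sigma_r$. For each possible value $B$ of $B_r$, create a link used by $r$ and by the routes in $B$, with travel time

$$
\mathsf P(B_r=B)\,(v/\sigma_r)^p .
$$

The probabilities serve only as coefficients; the block is deterministic. With $X_r=\sigma_r^{-1}\sum_{s\in B_r}h_s$, the cost of route $s$ is

$$
z_s^p+Q_s=\mathsf E(z_s+X_s)^p+\theta\sum_{r\prec s}\sigma_r\,\mathsf E\big[(z_r+X_r)^p\,\big|\,s\in B_r\big]. \tag{9}
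$$

In particular, $Q_s\ge0$.

Suppose that all $z_r\le1$. Let $Y\le1$ be the total flow, and let $Y_r=\sum_{s\succ r}h_s$. Then $\mathsf EX_r=\theta Y_r$. With or without the condition $s\in B_r$, the variable $X_r$ is a sum of independent terms in $[0,1/n]$, with mean at most $\theta Y+1/n$. In both cases its $l$th moment, for $l\le p$, is at most $\mu^l$, where

$$
\mu=\theta Y+p/n\le1.
$$

To see this, expand the power and sum over one index at a time. A new index contributes at most the mean. Each of the at most $p-1$ possible repetitions of an earlier index contributes at most $1/n$.

Binomial expansion of (9) now gives

$$
Q_s=p\theta z_s^{p-1}Y_s+\theta\sum_{r\prec s}\sigma_rz_r^p+\tau_s, \tag{10}
$$

where

$$
0\le\tau_s\le2^p(\mu^2+\theta\mu)\le2^{p+1}(\theta^2Y+p/n)\le\theta Y/8+\beta/2.
$$

It follows that

$$
Q_s\le(p+2)\theta Y+\beta/2\le Y/16+\beta/2<1/4. \tag{11}
$$

Thus we have a block.

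Now let the flow be balanced. By (11), $z_s^p\ge1/3$ on used routes. Let $\zeta=\max_rz_r$. For a used route $s$,

$$
\zeta^{p-1}-z_s^{p-1}\le(\zeta^p-z_s^p)/\zeta\le3\beta\le1/12,
$$

and hence $2z_s^{p-1}-\zeta^{p-1}\ge1/4$.

Choose used routes $s$ in the first used layer and $s'$ in the last. Then $Y_s\ge Y-1/n$ and $Y_{s'}=0$. Since $p\ge2$, (10) gives

$$
Q_s\ge2\theta z_s^{p-1}Y-\beta/2,\qquad
Q_{s'}\le\theta\zeta^{p-1}Y+\theta Y/8+\beta/2.
$$

Therefore $\beta\ge Q_s-Q_{s'}\ge\theta Y/8-\beta$, so $Y\le16\beta/\theta=2^{p+8}\beta$. By (11), the same bound holds for every $Q_r$. □

**Theorem 3.1** *Let $N\ge2$.*

(i) *In class (A), $\Pi_1(\varepsilon,\delta)\ge c(1+\delta/\varepsilon)^N$, even for parallel links with every $K(\omega)$ positive definite.*

(ii) *In class (B) with $p\ge2$, $\Pi_1(\varepsilon,\delta)\ge c(1+\delta/\varepsilon)^{Np}$.*

(iii) *In class (B) with any $p\ge1$, $\Pi_1(\varepsilon,\delta)\ge c(1+\delta/\varepsilon)^{(N-1)p}$, even for parallel links.*

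*Proof* The function $\Pi_1$ is nondecreasing in $\delta$, and $c$ may depend on $\delta_0$. So we may assume $\delta\le1$. Taking an optimal $h^*$ shows that $\Pi_1\ge1$, so we may also assume $\beta\le1/36$.

Parts (i) and (ii) follow from Propositions 3.1–3.3. In (i), each diagonal block of $K(\omega)$ is an $n\times n$ triangular matrix, with diagonal entries at least $2n$ and other entries at most $2$. Its symmetric part is strictly diagonally dominant, hence positive definite.

For (iii), use the block consisting of one link with travel time $v^p$. It has $Q=0$, so Proposition 3.1 applies with $y=1$ and $\rho=\beta$. □

*Remark 3.1* The choice $k=0$ is inessential. Among flows with a given total, the largest used cost in each scenario is bounded away from zero. Add a sufficiently small constant free-flow time to every link. Any flow with unfairness at most $1+\varepsilon$ then had unfairness at most $1+2\varepsilon$ before the change. Its cost does not decrease, and $\mathrm{tc}(h^*)$ changes arbitrarily little. So Theorem 3.1 also holds with positive free-flow times.

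Theorems 2.1 and 3.1 together determine the price of fairness in these classes.

**Corollary 3.1** *Let $N\ge2$. In class (A), and in class (B) with $p\ge2$,*

$$
c\,(1+\delta/\varepsilon)^{Np}\le\Pi_1(\varepsilon,\delta)\le c'(1+\delta/\varepsilon)^{Np}.
$$

*For each fixed $\delta>0$, we also have $\Pi(\varepsilon,\delta)=\Theta(\varepsilon^{-Np})$ as $\varepsilon\to0$.*

## 4 Separable Affine Travel Times and Regular Induced Subgraphs

In class (B) with $p=1$, the asymmetry used in Proposition 3.3 disappears. For $N\geq 2$, Theorems 2.1 and 3.1(iii) place the exponent between $N-1$ and $N$. We do not close this gap, but we show what an improvement of the upper bound would entail.

Let $R(n)$ be the largest integer such that every graph on $n$ vertices has a regular induced subgraph with at least $R(n)$ vertices. The problem of estimating $R(n)$ is due to Erdős, Fajtlowicz and Staton; see Alon, Krivelevich and Sudakov [17]. Ramsey's theorem gives a lower bound of order $\log n$, and Dyson and McKay [18] proved $R(n)=O(\sqrt n)$. We know of no lower bound that is a positive power of $n$.

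**Theorem 4.1** *Consider class (B) with $p=1$, $N\ge2$ and $\delta\le1$. For every $n\ge1$,*

$$
\Pi_1\Big(\frac{\delta}{153Nn},\,\delta\Big)\ge c\Big(\frac n{R(n)}\Big)^N.
$$

*Consequently, if $\Pi_1(\varepsilon,\delta)=O(\varepsilon^{-(N-\gamma)})$ for some such $N,\delta$ and some $\gamma>0$, then $R(n)$ is at least a constant multiple of $n^{\gamma/N}$.*

*Proof* Here $\beta=1/(9n)$. Take a graph on $n$ vertices whose largest regular induced subgraph has $R(n)$ vertices. Form a block with one route for each vertex and $\sigma_r=1/n$. Each edge is a link with travel time $v$, shared by the routes of its two ends. Route $r$ also has a link of its own with travel time $(n-\deg r)v$. Its cost is $z_r+Q_r$, where

$$
Q_r=\frac1n\sum_{s\text{ adjacent to }r}z_s.
$$

Take a balanced flow, let $V$ be its set of used routes, and put $\zeta=\max_rz_r$. Since $Q_r\le\zeta$, we have $3\zeta\ge1-\beta$, so $\zeta\ge1/4$. Write $\deg_Vr$ for the degree of $r$ in the subgraph induced by $V$. All $z_s$ with $s\in V$ lie in $[\zeta-\beta,\zeta]$, and hence

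$$
\frac{\zeta\deg_Vr}{n}-\beta\le Q_r\le\frac{\zeta\deg_Vr}{n},\qquad r\in V.
$$

As $Q_r$ varies by at most $\beta$, any two of these degrees differ by at most $2\beta n/\zeta\le8/9$. So $V$ induces a regular subgraph, and $|V|\le R(n)$.

The total flow and every $Q_r$ are therefore at most $R(n)/n$. Apply Proposition 3.1 with $y=\rho=R(n)/n$. The last assertion follows by rearranging. □

These results bear on the comparison in [1] in two ways. First, under A1 and A2, the unfairness of the ERM flow is not forced by its reliability. It can be reduced to $1+\varepsilon$ with the same OD totals, at a cost ratio that does not depend on the network. Second, that ratio can be large. For quartic BPR functions with two capacity states, the setting of Case 2 in [1], its worst-case order is $\varepsilon^{-8}$.

The lower bounds concern the worst networks, and the one in Theorem 3.1(ii) is very large and has prescribed routes. If all paths must be available, our bounds place the BPR exponent between $(N-1)p$ and $Np$. With several OD pairs, we have determined the order in $\varepsilon$ but not the dependence on small $\delta$.
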